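# A Jacobian Characterization of Uniform P-functions and Implications for Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the uniform P-function property, a standard hypothesis for non-monotone variational inequalities (VIs), can be decided by looking at the Jacobian one point at a time. We prove that it can on every Cartesian product of convex sets, with no loss in the constant: the best uniform block P-constant of a locally Lipschitz mapping equals the essential infimum of the constants of its Jacobian matrices. No global bound on the Jacobian is needed, and a version of the formula holds for mappings that are only continuous. We also show that Cartesian products are the only closed convex sets with nonempty interior on which the formula holds. We then derive conditions for the existence and uniqueness of VI solutions and Nash equilibria, in which the weights assigned to the players may vary arbitrarily with the point. An example shows that these conditions apply where the uniform P-matrix, the $\mathrm P_\Upsilon$-matrix, and the generalized Jacobian conditions fail.

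## 1 Introduction

This paper examines uniform P-functions, with the aim of finding an exact test for them in terms of the Jacobian. A mapping $F$ on $K=K_1\times\cdots\times K_N$ is a *uniform block P-function* if, for some $\mu>0$,
$$\max_{1\le i\le N}\langle x_i-y_i,\,F_i(x)-F_i(y)\rangle\ge\mu\|x-y\|_2^2\qquad\text{for all }x,y\in K.\tag{1}$$
With one-dimensional blocks, these are the uniform P-functions of Moré [13]. When $F$ is continuous and the sets $K_i$ are closed and convex, relation (1) implies that VI$(K,F)$ has exactly one solution [6, Proposition 3.5.10].

For $N=1$, relation (1) is strong monotonicity. Integration along a segment shows that it holds exactly when every Jacobian matrix satisfies it with the same $\mu$. For $N\ge2$ this argument breaks down. The maximizing index changes along the segment, and an average of P-matrices can be singular.

The existing results leave a gap between necessary and sufficient conditions. Arefizadeh and Nedić [2, Theorem 2] give a necessary one: the principal sub-matrices of the Jacobian have singular values bounded away from zero. The sufficient conditions that they use compare Jacobians at different points. The *uniform P-matrix condition*, introduced for this purpose by Parise and Ozdaglar [15, Definition D.1], tests every matrix whose rows are taken from Jacobians at unrelated points. The *$\mathrm P_\Upsilon$-matrix condition* [18, 15] replaces each block of the Jacobian by its worst case over $K$.

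The known pointwise conditions lead to weaker conclusions. On a box, a mapping with P-matrix Jacobians is one-to-one and is a P-function [8, 14]. Nonsmooth versions based on generalized Jacobians are given in [19]. For a continuously differentiable mapping on a compact box, compactness then yields (1) with an unspecified constant, which is of no use on unbounded sets. The closest quantitative results are those of Bal, Gong, and Terzioglu [4, 3], which bound the Lipschitz constant of $F^{-1}$ on a box. To our knowledge, no necessary and sufficient Jacobian condition for (1) has been given, even for smooth mappings on $\mathbb R^m$.

We provide such a condition. The contributions are as follows.

1. In Section 3, we show that (1) is a local property of continuous mappings (Theorem 1). For a locally Lipschitz mapping, we show that (1) holds **if and only if**
$$\max_{1\le i\le N}\langle w_i,(\nabla F(x)w)_i\rangle\ge\mu\|w\|_2^2\qquad\text{for all $w$ and almost all }x\in K,$$
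with the **same** $\mu>0$ (Theorem 2). The proof replaces the segment between $x$ and $y$ by a curve adapted to that pair.

2. In the same section, we show that the Cartesian structure is necessary. On every other closed convex set with nonempty interior, the pointwise condition does not even imply injectivity (Theorem 3). A counterexample to the Gale–Nikaido theorem on a non-rectangular convex domain is due to Aleksandrov [1]. Our result covers all such domains and all block structures.

3. In Section 4, we obtain an existence result for VIs in which the pointwise constant may decay at infinity (Theorem 4). We show that the uniform P-matrix condition becomes necessary and sufficient on a box once all its rows are evaluated at the same point (Theorem 5). For games, we obtain pointwise versions of Rosen's weighted monotonicity and of the $\mathrm P_\Upsilon$-matrix condition (Theorem 6).

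Section 2 collects the definitions and two inversion lemmas. Sections 3 and 4 contain the results just described, and Section 5 gives our conclusions.

## 2 Preliminaries

We fix a decomposition $\mathbb R^m=\mathbb R^{n_1}\times\cdots\times\mathbb R^{n_N}$ and write $x_i$ for the $i$th block of $x$. A set $K$ is *Cartesian* if $K=K_1\times\cdots\times K_N$ with convex sets $K_i\subseteq\mathbb R^{n_i}$. Throughout, $K$ is convex and has more than one point. We write $K^\circ$ for its interior, $\Pi_K[\cdot]$ for the Euclidean projection when $K$ is closed, and $s^+=\max\{s,0\}$.

The problem VI$(K,F)$ asks for $x^*\in K$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in K$. Its normal mapping is $F_K^{\rm nor}(v)=v-\Pi_K[v]+F(\Pi_K[v])$.

In the constructions below, $h:\mathbb R\to[0,1]$ is a fixed nondecreasing $C^\infty$ function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

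### 2.1 Modulus of a Uniform P-function

Our arguments do not depend on the norms used in (1). Let $\|\cdot\|$ be any norm on $\mathbb R^m$. Let $\Phi$ be any norm on $\mathbb R^N$ such that $\Phi(s)\le\Phi(s')$ whenever $0\le s\le s'$. For $w,z\in\mathbb R^m$, set
$$[w,z]=\Phi\big(\langle w_1,z_1\rangle^+,\ldots,\langle w_N,z_N\rangle^+\big).$$

**Definition 1 (Modulus).** The modulus of $F:K\to\mathbb R^m$ and its local modulus at $x\in K$ are
$$\mu(F,K)=\inf_{\substack{x,y\in K\\ x\ne y}}\frac{[y-x,F(y)-F(x)]}{\|y-x\|^2},\qquad \mu_{\rm loc}(F,x)=\liminf_{\substack{y\to x\\ y\in K\setminus\{x\}}}\frac{[y-x,F(y)-F(x)]}{\|y-x\|^2}.$$
The modulus of an $m\times m$ matrix $M$ is $\mu(M)=\min_{\|w\|=1}[w,Mw]$.

When $\|\cdot\|=\|\cdot\|_2$, we write $\mu_\infty$ if $\Phi$ is the maximum norm and $\mu_1$ if $\Phi$ is the sum norm. Relation (1) with $\mu>0$ says that $\mu_\infty(F,K)\ge\mu$. We also have $\mu_\infty\le\mu_1\le N\mu_\infty$. With scalar blocks and both norms equal to the maximum norm, the modulus of a P-matrix is the constant of Mathias and Pang [11].

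The singular value condition of [2] does not characterize uniform P-functions, even when all principal minors are positive.

**Example 1.** Let $F(x)=(x_1+x_2^3,\;x_2-x_1)$ on $\mathbb R^2$, and put $\ell=3x_2^2$. The principal minors of $\nabla F(x)$ are $1$, $1$, and $1+\ell$. The squared Frobenius norm of $\nabla F(x)^{-1}$ is $(3+\ell^2)/(1+\ell)^2\le3$. Hence all principal sub-matrices have singular values at least $1/\sqrt3$. However, for $x=(t^3,-t)$ and $y=0$, relation (1) reads $t^4+t^2\ge\mu(t^6+t^2)$, which fails for large $t$. ∎

### 2.2 Global Inversion

In this subsection, $A$ is a $k\times k$ diagonal matrix with positive diagonal entries, and $H:\mathbb R^k\to\mathbb R^k$ is a continuous mapping such that $H(v)-Av$ is bounded. Then $H$ is norm coercive. The linear homotopy to $A$ shows that the Brouwer degree satisfies $\deg(H,B,u)=1$ for every $u$ and every sufficiently large ball $B$ centered at the origin.

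The first lemma is the usual degree argument for injectivity; compare [10].

**Lemma 1.** *Suppose that every $v$ has a neighborhood in which*
$$\max_i\,(v_i'-v_i)\big(H_i(v')-H_i(v)\big)>0\qquad\text{for all }v'\neq v.$$
*Then $H$ is a homeomorphism of $\mathbb R^k$.*

*Proof.* Let $H(v)=u$. For $\lambda\in[0,1]$, the mapping $v'\mapsto(1-\lambda)(H(v')-u)+\lambda(v'-v)$ has no zero other than $v$ in the given neighborhood. Thus $v$ is an isolated point of $H^{-1}(u)$ with local degree $1$. The set $H^{-1}(u)$ is compact, hence finite, and its local degrees sum to $1$. So it is a singleton. A continuous norm coercive bijection of $\mathbb R^k$ is a homeomorphism. ∎

The second lemma uses the Jacobian only almost everywhere. It is a variant of Ball's inversion theorem [5], and we include a proof. The degree and area formulas for Lipschitz mappings can be found in [7].

**Lemma 2.** *Suppose that $H$ is Lipschitz, that $\det\nabla H>0$ almost everywhere, and that $(\nabla H)^{-1}$ is essentially bounded. Then $H$ is a bijection with a Lipschitz inverse.*

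*Proof.* Let $\phi\in C_c^\infty(\mathbb R^k)$. By the degree formula, the integral $\int\phi(H)\det\nabla H\,dv$ equals $\int\phi\,du$. By the area formula, it also equals $\int\phi(u)\,\#H^{-1}(u)\,du$. Hence almost every $u$ has exactly one preimage, which we call $G(u)$. The mapping $G$ is locally bounded. By the area formula it is measurable, and for every locally bounded Borel function $\psi$,
$$\int\psi(v)\,\phi(H(v))\det\nabla H(v)\,dv=\int\psi(G(u))\,\phi(u)\,du.\tag{2}$$

Fix $\xi\in\mathbb R^k$. By the Piola identity, the bounded vector field $\det(\nabla H)(\nabla H)^{-1}\xi$ has zero distributional divergence. Testing it against the compactly supported Lipschitz function $v_j\phi(H(v))$ gives
$$\int\Big(\phi(H)\,\big((\nabla H)^{-1}\xi\big)_j+v_j\,\langle\nabla\phi(H),\xi\rangle\Big)\det\nabla H\,dv=0.$$
By (2), this says that the distributional derivative of $G$ in the direction $\xi$ is $\nabla H(G(u))^{-1}\xi$, which is bounded. After a change on a null set, $G$ is therefore Lipschitz. By continuity, $H(G(u))=u$ for all $u$.

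Finally, apply (2) with $\psi(v)=\|G(H(v))-v\|_2$. The right-hand side is zero, so $G(H(v))=v$ almost everywhere, and by continuity everywhere. ∎

## 3 Characterization of Uniform P-functions

In Subsection 3.1, we attach an auxiliary mapping to each pair of points of a Cartesian set. We use it for continuous mappings in Subsection 3.2 and for locally Lipschitz mappings in Subsection 3.3. Subsection 3.4 treats sets that are not Cartesian.

### 3.1 An Auxiliary Normal Mapping

Let $K$ be Cartesian and $F:K\to\mathbb R^m$ continuous. Fix distinct $x,y\in K$, and put
$$d=y-x,\qquad I=\{i\mid d_i\ne0\},\qquad Q=[0,1]^I.$$
Vectors indexed by $I$ are extended by zeros when $\Phi$ is applied to them. Define the injective linear mapping $L:\mathbb R^I\to\mathbb R^m$ by $(Lt)_i=t_id_i$ for $i\in I$ and $(Lt)_i=0$ otherwise. Then $L\mathbf 1=d$, where $\mathbf 1$ is the vector of ones. Since $K$ is Cartesian, $x+LQ\subseteq K$.

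For $t\in Q$, let $g(t)=L^\top F(x+Lt)$, that is, $g_i(t)=\langle d_i,F_i(x+Lt)\rangle$. For all $t,t'\in Q$,
$$\big[Lt'-Lt,\;F(x+Lt')-F(x+Lt)\big]=\Phi\Big(\big((t_i'-t_i)(g_i(t')-g_i(t))\big)^+_{i\in I}\Big).\tag{3}$$

Put $S_i=g_i(\mathbf 1)-g_i(0)=\langle d_i,F_i(y)-F_i(x)\rangle$. Given $\epsilon>0$, let $\alpha_i=|S_i|$ if $S_i\ne0$ and $\alpha_i=4\epsilon$ if $S_i=0$. With $A=\operatorname{diag}(\alpha_i)$, define
$$H(v)=g(\Pi_Q[v])+Av,\qquad e=H(\mathbf 1)-H(0),\qquad c_i=\frac{e_i^2}{4\alpha_i}.$$
The mapping $H$ is of the type considered in Subsection 2.2, and $A^{-1}H$ is the normal mapping of $t\mapsto t+A^{-1}g(t)$ on $Q$.

Adding a positive linear term goes back to Minty [12], and extension by projection is used in [10, 3]. What preserves the constant here is the choice of $A$. Since $e_i=S_i+\alpha_i$, we have $c_i=S_i^+$ when $S_i\neq0$ and $c_i=\epsilon$ when $S_i=0$. Therefore
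$$\lim_{\epsilon\to0}\Phi(c)=[y-x,\,F(y)-F(x)].\tag{4}$$
The numbers $c_i$ enter the proofs through the elementary inequality
$$s(\xi-\alpha s)\le\frac{\xi^2}{4\alpha}\qquad\text{for all }s,\xi\in\mathbb R,\ \alpha>0.\tag{5}$$

### 3.2 Continuous Mappings

We first show that the modulus is determined locally.

**Theorem 1.** *Let $K$ be Cartesian and let $F:K\to\mathbb R^m$ be continuous. Then*
$$\mu(F,K)=\inf_{z\in K}\mu_{\rm loc}(F,z).$$

*Proof.* The left-hand side is nonnegative and does not exceed the right-hand side. It thus suffices to take $0<\mu<\inf_z\mu_{\rm loc}(F,z)$ and show that $\mu(F,K)\ge\mu$. For each $z\in K$,
$$[z'-z,F(z')-F(z)]\ge\mu\|z'-z\|^2\qquad\text{for all $z'\in K$ sufficiently close to }z.\tag{6}$$
Fix distinct $x,y\in K$ and $\epsilon>0$, and use the notation of Subsection 3.1.

We first verify the hypothesis of Lemma 1. Fix $v$, let $v'\ne v$ be close to $v$, and put $t=\Pi_Q[v]$ and $t'=\Pi_Q[v']$. If $t'=t$, then $H(v')-H(v)=A(v'-v)$ and the hypothesis holds. If $t'\ne t$, then (3) and (6) give an index $i$ with $(t'_i-t_i)(g_i(t')-g_i(t))>0$. The number $v_i'-v_i$ has the sign of $t_i'-t_i$, so $(v_i'-v_i)(H_i(v')-H_i(v))>0$. Hence $H$ is a homeomorphism.

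For $\tau\in[0,1]$, define
$$v(\tau)=H^{-1}\big(H(0)+\tau e\big),\qquad t(\tau)=\Pi_Q[v(\tau)],\qquad\gamma(\tau)=x+Lt(\tau).$$
Then $\gamma$ is a continuous curve in $K$ from $x$ to $y$. Let $\Delta$ denote the increment of a quantity between two parameter values $\tau$ and $\tau'$. By construction, $\Delta g_i=e_i\Delta\tau-\alpha_i\Delta v_i$. Projection onto an interval satisfies $\Delta t_i\,\Delta v_i\ge(\Delta t_i)^2$. Using (5), we obtain for every $i\in I$,
$$\Delta t_i\,\Delta g_i\le\Delta t_i\,(e_i\Delta\tau-\alpha_i\Delta t_i)\le c_i\,(\Delta\tau)^2.$$
By (3) and the monotonicity of $\Phi$,
$$\big[\gamma(\tau')-\gamma(\tau),\;F(\gamma(\tau'))-F(\gamma(\tau))\big]\le\Phi(c)\,(\tau'-\tau)^2.$$

Let $C=\sqrt{\Phi(c)/\mu}$. The last relation and (6) show that, for each $\tau$, we have $\|\gamma(\tau')-\gamma(\tau)\|\le C|\tau'-\tau|$ for all $\tau'$ close to $\tau$. The set of $\tau\in[0,1]$ with $\|\gamma(\tau)-x\|\le C\tau$ is closed and contains $0$. By the triangle inequality, its largest element must be $1$. Thus $\mu\|y-x\|^2\le\Phi(c)$. Letting $\epsilon\to0$ and using (4) completes the proof. ∎

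**Remark.** The positivity of $\mu$ in (1) is essential. Consider $F(x)=-\big(h(x_1+x_2),\,h(x_1+x_2-1)\big)$ on $\mathbb R^2$. At each point one row of $\nabla F$ vanishes, so $\max_iw_i(\nabla F(x)w)_i\ge0$ for all $x$ and $w$. Yet the left-hand side of (1) equals $-1$ for $x=(1,1)$ and $y=0$.

### 3.3 The Jacobian Formula

Our main result expresses the modulus through the Jacobian.

**Theorem 2.** *Let $K$ be Cartesian with $K^\circ\ne\emptyset$, and let $F:K\to\mathbb R^m$ be continuous.*

*(a) If $F$ is differentiable on $K^\circ$, then $\mu(F,K)=\inf_{x\in K^\circ}\mu(\nabla F(x))$.*

*(b) If $F$ is locally Lipschitz on $K^\circ$, then $\mu(F,K)=\operatorname*{ess\,inf}_{x\in K^\circ}\mu(\nabla F(x))$.*

*Proof.* The set $K^\circ$ is Cartesian and dense in $K$, so $\mu(F,K)=\mu(F,K^\circ)$. At an interior point $x$ where $F$ is differentiable, the continuity and homogeneity of $[\cdot,\cdot]$ give $\mu_{\rm loc}(F,x)=\mu(\nabla F(x))$. Part (a) now follows from Theorem 1, as does the inequality "$\le$" in part (b).

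For the reverse inequality, let $\mu$ be the essential infimum, which we may assume to be positive. Choose a Borel null set $Z$ such that, on $K^\circ\setminus Z$, the mapping $F$ is differentiable and $\mu(\nabla F)\ge\mu$.

Fix $d\neq0$, which determines $I$, $L$, and $Q$. Let $U$ be the open set of $x\in K^\circ$ with $x+d\in K^\circ$. For each $v\in\mathbb R^I$, the set of $x$ with $x+L\Pi_Q[v]\in Z$ is a translate of $Z$. By Fubini's theorem, almost every $x\in U$ therefore satisfies
$$x+L\Pi_Q[v]\notin Z\qquad\text{for almost all }v\in\mathbb R^I.$$
Fix such an $x$, put $y=x+d$, and construct $H$ as in Subsection 3.1. Since $x+LQ$ is a compact subset of $K^\circ$, the mapping $H$ is Lipschitz.

Call $v$ *regular* if $x+L\Pi_Q[v]\notin Z$ and no coordinate of $v$ equals $0$ or $1$. Almost every $v$ is regular. At a regular point, the chain rule gives
$$\nabla H(v)=JE+A,\qquad J=L^\top\nabla F(x+L\Pi_Q[v])\,L,$$
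where $E=\nabla\Pi_Q[v]$ is diagonal with entries in $\{0,1\}$. The matrices $J$ are uniformly bounded. By the choice of $Z$,
$$\Phi\Big(\big(s_i(Js)_i\big)^+_{i\in I}\Big)\ge\mu\|Ls\|^2\qquad\text{for all }s\in\mathbb R^I.\tag{7}$$

Suppose that $(\lambda JE+A)w=0$ for some $\lambda\in(0,1]$, and let $s=Ew$. Since $s_iw_i=s_i^2$, we have $\lambda s_i(Js)_i=-\alpha_is_i^2\le0$ for all $i$. Then (7) gives $s=0$, and hence $w=0$. So $\lambda JE+A$ is non-singular for all $\lambda\in[0,1]$, which implies that $\det\nabla H(v)>0$.

Next, let $\nabla H(v)w=\xi$ and $s=Ew$. Then $s_i(Js)_i=s_i(\xi_i-\alpha_is_i)$, so (5) and (7) yield
$$\mu\,\big\|LE\,\nabla H(v)^{-1}\xi\big\|^2\le\Phi\Big(\big(\xi_i^2/(4\alpha_i)\big)_{i\in I}\Big).\tag{8}$$
Since $L$ is injective, (8) bounds $\|s\|_2$ by a constant multiple of $\|\xi\|_2$, uniformly in $v$. The same then holds for $w=A^{-1}(\xi-Js)$. Thus $(\nabla H)^{-1}$ is essentially bounded, and by Lemma 2 the mapping $H$ has a Lipschitz inverse $G$.

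Consider the Lipschitz mapping $\Gamma(u)=L\Pi_Q[G(u)]$. Because $H$ maps null sets to null sets, for almost every $u$ the mapping $G$ is differentiable at $u$ and $G(u)$ is regular. At such points, (8) with $\xi=e$ gives
$$\|\nabla\Gamma(u)e\|\le C,\qquad C=\sqrt{\Phi(c)/\mu}.$$
Every mollification of $\Gamma$ satisfies this bound at all points. Integrating in the direction $e$ and passing to the limit, we get $\|\Gamma(u+e)-\Gamma(u)\|\le C$ for all $u$. At $u=H(0)$, this reads $\mu\|d\|^2\le\Phi(c)$.

Letting $\epsilon\to0$ and using (4), we obtain $[d,F(x+d)-F(x)]\ge\mu\|d\|^2$. This holds for almost all $x\in U$, and by continuity for all $x\in U$. Since $d$ was arbitrary, $\mu(F,K^\circ)\ge\mu$. ∎

**Remark.** Cartesian sets with empty interior, such as products of simplices, are covered by working in the affine hull. One restricts each $w_i$ to the subspace parallel to $K_i$ and projects $F_i$ onto that subspace. This changes none of the inner products in (1).

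### 3.4 Necessity of the Cartesian Structure

For $N=1$, the Jacobian formula holds on all convex sets. In general, it singles out the Cartesian ones.

**Theorem 3.** *Let $K\subseteq\mathbb R^m$ be closed and convex with $K^\circ\neq\emptyset$. The following statements are equivalent.*

*(a) The set $K$ is Cartesian.*

*(b) Every $C^\infty$ mapping $F:\mathbb R^m\to\mathbb R^m$ satisfies $\mu(F,K)=\inf_{x\in K}\mu(\nabla F(x))$.*

*(c) Every $C^\infty$ mapping $F:\mathbb R^m\to\mathbb R^m$ with $\inf_{x\in K}\mu(\nabla F(x))>0$ is one-to-one on $K$.*

*Proof.* Theorem 2 and the continuity of $\nabla F$ show that (a) implies (b). Clearly, (b) implies (c). We assume that $K$ is not Cartesian and construct a mapping that violates (c).

By [16, Theorem 18.8], $K$ is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique. If the normal of each such half-space had only one nonzero block, then $K$ would be Cartesian. So there is a boundary point $\bar x$ with a unique supporting hyperplane whose outer normal $a$ has $k\ge2$ nonzero blocks. We label these blocks $1,\ldots,k$ and read the index $k+1$ as $1$. For $i\le k$, put
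$$\sigma_i(z)=\langle a_i,z_i-\bar x_i\rangle,\qquad b_i=a_i/\|a_i\|_2^2.$$
Then $\sum_{i\le k}\sigma_i(z)\le0$ for all $z\in K$.

Consider the vectors $p=(-k,1,\ldots,1)$ and $p'=(1,-k,0,\ldots,0)$ in $\mathbb R^k$. Both have a negative sum. The tangent cone of $K$ at $\bar x$ is the half-space $\{w\mid\langle a,w\rangle\le0\}$. Hence, for small $\delta>0$, the distinct points
$$x=\bar x+\delta(p_1b_1,\ldots,p_kb_k,0,\ldots,0),\qquad x'=\bar x+\delta(p'_1b_1,\ldots,p'_kb_k,0,\ldots,0)$$
lie in $K^\circ$. For every $i\le k$ we have $h(p_i)-h(p_i')=\pm1$, so there are scalars $\beta_i$ with
$$p_i+\beta_ih(p_{i+1})=p_i'+\beta_ih(p'_{i+1}).$$
Define
$$F_i(z)=z_i+\delta\beta_i\,h\big(\sigma_{i+1}(z)/\delta\big)\,b_i\quad\text{for }i\le k,\qquad F_i(z)=z_i\quad\text{for the other blocks}.$$
By the choice of the $\beta_i$, we have $F(x)=F(x')$.

At a point $z\in K$, the Jacobian $M=\nabla F(z)$ satisfies
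$$(Mw)_i=w_i+\theta_i\beta_i\langle a_{i+1},w_{i+1}\rangle\,b_i\qquad\text{for }i\le k,$$
and $(Mw)_i=w_i$ for the other blocks. Here $0\le\theta_i\le\max h'$. At least one $\theta_i$ is zero, because some $\sigma_j(z)$ is nonpositive. The matrices of this form make up a compact set.

For such a matrix and any $w\ne0$, there is a block with $(Mw)_i=w_i\ne0$. If $w_1,\ldots,w_k$ all vanish, any nonzero block will do. If none of them vanishes, take $i$ with $\theta_i=0$. In the remaining case, take $i\le k$ with $w_i\ne0$ and $w_{i+1}=0$. Thus $[w,Mw]>0$, and compactness gives $\inf_{z\in K}\mu(\nabla F(z))>0$. ∎

Subtracting the constant $F(x)$ from this mapping produces a VI on $K$ with two interior solutions.

## 4 Implications for Variational Inequalities and Games

In this section, we use the modulus $\mu_1$, so that $[w,z]=\sum_i\langle w_i,z_i\rangle^+$. Since $\mu_1\ge\mu_\infty$, all sufficient conditions below remain valid for $\mu_\infty$. We work under the following assumption.

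**Assumption 1.** The set $K$ is closed and Cartesian with $K^\circ\ne\emptyset$. The mapping $F$ is continuous on $K$ and locally Lipschitz on $K^\circ$.

### 4.1 Existence of Solutions

Theorem 2 can be applied on small Cartesian neighborhoods without loss in the constant. Combined with a continuation argument of Hadamard type [9], it allows the modulus to vanish at infinity.

**Theorem 4.** *Let Assumption 1 hold, and let $x^0\in K$. Let $\omega:[0,\infty)\to(0,\infty)$ be continuous and nonincreasing, and put $\Omega(r)=\int_0^r\omega(s)\,ds$. Suppose that*
$$\mu_1(\nabla F(x))\ge\omega(\|x-x^0\|_2)\qquad\text{for almost all }x\in K.$$

*(a) If $\|F(x^0)\|_2<\Omega(\infty)$, then VI$(K,F)$ has exactly one solution $x^*$, and $\Omega(\|x^*-x^0\|_2)\le\|F(x^0)\|_2$.*

*(b) If $\Omega(\infty)=\infty$, then $F_K^{\rm nor}$ is a norm coercive homeomorphism of $\mathbb R^m$.*

*(c) If $\omega$ is a constant $\eta$, then the solution of VI$(K,F-q)$ is Lipschitz in $q\in\mathbb R^m$ with constant $1/\eta$.*

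*Proof.* For $z\in K$ and $r>0$, let
$$K(z,r)=\{x\in K\mid\|x_i-z_i\|_2\le r\text{ for all }i\}.$$
This is a compact Cartesian set with nonempty interior. By Theorem 2,
$$\mu_1\big(F,K(z,r)\big)\ge\omega\big(\|z-x^0\|_2+\sqrt N r\big).\tag{9}$$

Let $x$ and $x'$ solve the VIs for $F-q$ and $F-q'$ on a common Cartesian subset of $K$. On such a set, a VI holds block by block. Adding the two inequalities for block $i$ gives $\langle x_i-x_i',F_i(x)-F_i(x')\rangle\le\langle x_i-x_i',q_i-q_i'\rangle$. By the Cauchy–Schwarz inequality,
$$[x-x',F(x)-F(x')]\le\|x-x'\|_2\,\|q-q'\|_2.\tag{10}$$
Relations (9) and (10) with $q=q'$ show that each of these VIs has at most one solution.

(a) Choose $R$ with $\Omega(R)>\|F(x^0)\|_2$. A VI with a continuous mapping on a compact convex set has a solution [6, Corollary 2.2.5]. For $\tau\in[0,1]$, let $x(\tau)$ be the solution on $K(x^0,R)$ for the mapping $F-(1-\tau)F(x^0)$. Then $x(0)=x^0$, and $x(\cdot)$ is Lipschitz by (9) and (10).

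Put $\rho(\tau)=\|x(\tau)-x^0\|_2$. For $r>0$ and $\tau'$ close to $\tau$, relations (9) and (10) with $z=x(\tau)$ give
$$\omega\big(\rho(\tau)+\sqrt Nr\big)\,\|x(\tau')-x(\tau)\|_2\le|\tau'-\tau|\,\|F(x^0)\|_2.$$
Letting $\tau'\to\tau$ and then $r\to0$, we get $\omega(\rho)\rho'\le\|F(x^0)\|_2$ almost everywhere. Integration yields $\Omega(\rho(1))\le\|F(x^0)\|_2$, so $\rho(1)<R$. The sets $K(x^0,R)$ and $K$ therefore coincide near $x(1)$. By convexity, $x(1)$ solves VI$(K,F)$.

(b) We have $F_K^{\rm nor}(v)=q$ if and only if $v=x+q-F(x)$ for a solution $x$ of VI$(K,F-q)$. By part (a) applied to $F-q$, there is exactly one such $v$, and it stays bounded when $q$ does. Hence $F_K^{\rm nor}$ is a continuous norm coercive bijection, and thus a homeomorphism.

(c) Theorem 2 gives $\mu_1(F,K)\ge\eta$, and the claim follows from (10). ∎

The threshold in part (a) is sharp. On $K=\mathbb R$, the mapping $F(x)=F(0)+\int_0^x\omega(|s|)\,ds$ has no zero when $|F(0)|\ge\Omega(\infty)$. Part (b) gives norm coercivity without the growth condition on $F$ used in [2, Lemma 3].

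### 4.2 Pointwise Form of the Uniform P-Matrix Condition

Take scalar blocks, and let $M$ range over all matrices whose $i$th row is that of $\nabla F(x^i)$, for arbitrary points $x^1,\ldots,x^m\in K$. The uniform P-matrix condition [15, 2] asks for $\eta>0$ such that every such $M$ and every $w$ admit a positive diagonal matrix $D$ with $\langle w,DMw\rangle\ge\eta\|w\|_2^2$. The matrices $D$ must be uniformly bounded, so we may rescale their diagonal entries to lie in $(0,1]$.

On a box, keeping only the case $x^1=\cdots=x^m$ turns this sufficient condition into a characterization. The same holds for blocks of any size.

**Theorem 5.** *Let Assumption 1 hold. Then $F$ is a uniform block P-function on $K$ if and only if there is $\eta>0$ with the following property: for almost every $x\in K$ and every $w\in\mathbb R^m$, there are weights $r\in(0,1]^N$ such that*
$$\sum_{i=1}^Nr_i\,\langle w_i,(\nabla F(x)w)_i\rangle\ge\eta\|w\|_2^2.\tag{11}$$
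*In that case, $\mu_1(F,K)$ is the supremum of all such $\eta$.*

*Proof.* The supremum of the left-hand side of (11) over $r\in(0,1]^N$ is $[w,\nabla F(x)w]$. Hence the stated property implies that $\mu_1(\nabla F(x))\ge\eta$ almost everywhere. Conversely, it holds for every $\eta$ below the essential infimum of $\mu_1(\nabla F(x))$. The result follows from Theorem 2(b). ∎

### 4.3 Pointwise Conditions for the Game Jacobian

Consider a game in which player $i$ minimizes $f_i(x_i,x_{-i})$ over $x_i\in K_i$. We assume that $f_i$ is continuously differentiable in $x_i$, and we let $F$ be the game mapping, with blocks $F_i=\nabla_{x_i}f_i$.

Where $F$ is differentiable, let $M_{ij}(x)$ be the blocks of $\nabla F(x)$. Define the $N\times N$ matrix $\Upsilon(x)$ by
$$\Upsilon_{ii}(x)=\lambda_{\min}\Big(\tfrac12\big(M_{ii}(x)+M_{ii}(x)^\top\big)\Big),\qquad\Upsilon_{ij}(x)=-\|M_{ij}(x)\|_2\quad\text{for }i\ne j.$$
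The $\mathrm P_\Upsilon$-matrix condition requires the entrywise infimum $\Upsilon$ of these matrices over $K$ to be a P-matrix. Rosen's Jacobian condition [17] requires one vector of weights that works at all points. The next result needs neither kind of coordination between points.

**Theorem 6.** *Let Assumption 1 hold for the game mapping, and let $\eta>0$. Suppose that, at almost every $x\in K$, at least one of the following conditions holds:*

*(i) there are weights $r=r(x)\in(0,1]^N$ such that (11) holds for all $w$;*

*(ii) $\max_iu_i(\Upsilon(x)u)_i\ge\eta\|u\|_2^2$ for all $u\in\mathbb R^N$ with $u\geq0$.*

*Then the game has a unique Nash equilibrium. If each cost $f_i$ is replaced by $f_i-\langle q_i,x_i\rangle$, the equilibrium is Lipschitz in $q$ with constant $1/\eta$.*

*Proof.* Condition (i) gives $\mu_1(\nabla F(x))\ge\eta$ directly. So does condition (ii), because
$$\langle w_i,(\nabla F(x)w)_i\rangle\ge u_i(\Upsilon(x)u)_i\qquad\text{for }u=(\|w_1\|_2,\ldots,\|w_N\|_2).$$
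By Theorem 2, $\mu_1(F,K)\ge\eta$. Applying this to points that differ only in block $i$ shows that $f_i(\cdot,x_{-i})$ is strongly convex on $K_i$. Hence the Nash equilibria of the perturbed game are exactly the solutions of VI$(K,F-q)$ [6, Proposition 1.4.2]. The claims follow from Theorem 4. ∎

The $\mathrm P_\Upsilon$-matrix condition implies (ii) at all points for a common $\eta$, since $\Upsilon(x)\ge\Upsilon$ entrywise and a P-matrix has positive modulus. The following example separates our conditions from the earlier ones.

**Example 2.** Let $K=\mathbb R\times\mathbb R$, and let $\chi$ be either of the functions
$$\chi(x)=\tfrac83\big(\min\{x_1,x_2\}\big)^+,\qquad\chi(x)=\tfrac83\,\frac{h(x_1)h(x_2)}{\max h'}.$$
The first is piecewise linear and the second is smooth. Define
$$F(x)=\big(x_1+\chi(x)+1,\;\;x_2-\chi(-x)-1\big).$$
This is the game mapping for the costs $f_1(x)=\int_0^{x_1}F_1(s,x_2)\,ds$ and $f_2(x)=\int_0^{x_2}F_2(x_1,s)\,ds$.

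The function $\chi$ vanishes outside the positive quadrant. So, almost everywhere, $\nabla F$ is triangular, with diagonal entries at least $1$ and off-diagonal entries in $[0,8/3]$. For both choices of $\chi$, its values include the identity matrix $\mathbb I$ and the matrices
$$T=\begin{bmatrix}1&8/3\\0&1\end{bmatrix}\qquad\text{and}\qquad T^\top.$$
In the piecewise linear case, each of these is attained on an open sector with vertex at the origin.

Let $M$ be an upper triangular matrix of the kind described. If $|w_1|\le3|w_2|$, then $w_2(Mw)_2\ge w_2^2\ge\|w\|_2^2/10$. Otherwise,
$$w_1(Mw)_1\ge w_1^2-\tfrac83|w_1||w_2|\ge w_1^2/9\ge\|w\|_2^2/10.$$
For $M=T$ and $w=(3,-1)$, both products equal $\|w\|_2^2/10$. The lower triangular case is symmetric. Theorem 2 therefore gives the exact value
$$\mu_\infty(F,\mathbb R^2)=1/10.$$
The same estimates verify condition (ii) of Theorem 6 with $\eta=1/10$. Since $F(-1,1)=0$, the point $(-1,1)$ is the unique Nash equilibrium.

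*No constant weights make $F$ monotone.* For positive weights $r$, positive semidefiniteness of the symmetric part of $\operatorname{diag}(r)T$ requires $r_2\ge\frac{16}9r_1$. For $T^\top$ it requires $r_1\ge\frac{16}9r_2$. These cannot both hold.

*The smooth game violates the uniform P-matrix and $\mathrm P_\Upsilon$-matrix conditions.* The first row of $T$ and the second row of $T^\top$ form a matrix that maps $w=(1,-1)$ to $-\frac53w$. Also, $\Upsilon$ has diagonal entries $1$ and off-diagonal entries $-8/3$, so $\det\Upsilon<0$.

*The piecewise linear game violates the generalized Jacobian conditions.* Here $F_K^{\rm nor}=F$ and $F(0)=(1,-1)\neq0$. The Clarke generalized Jacobian $\partial F(0)$ contains
$$M=\tfrac38T+\tfrac38T^\top+\tfrac14\mathbb I=\begin{bmatrix}1&1\\1&1\end{bmatrix},$$
and $M^\top F(0)=0$. Hence the existence results [2, Theorems 6 and 7] do not apply. This also shows that the formula in Theorem 2(b) would be false if the infimum were taken over the generalized Jacobians. ∎

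## 5 Conclusions

On a Cartesian product of convex sets, uniform block P-functions admit the same kind of test as strongly monotone mappings. The defining inequality holds for a locally Lipschitz mapping exactly when it holds, with the same constant, for almost every Jacobian matrix. On any other closed convex set with nonempty interior, this test does not guarantee injectivity. For VIs and games on Cartesian sets, existence, uniqueness, and Lipschitz stability can therefore be verified pointwise, without mixing rows, taking worst cases of blocks, or forming convex hulls of Jacobians.
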